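\documentclass[final,3p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cP}{\mathcal P}
\newcommand{\GLp}{\mathrm{GL}^+(d,\R)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Stability of switching systems by first approximation:\\ generic validity in the plane and persistent failure in higher dimensions}
\author{Claude}
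\date{Autonomous unpublished manuscript}

\begin{abstract}
A switching system may be unstable although its linear approximation is exponentially stable; this is the Perron effect. We fix the switching law and ask whether the effect can survive all small time-invariant changes of the subsystems. In dimension two it cannot. For every planar linear switching system with bounded coefficients, the Liao-type (upper central) exponent is the upper limit of the Lyapunov exponents obtained by adding small constant rotations. Moreover, under any given law the two exponents agree for almost every finite tuple of constant $2\times2$ matrices. In every dimension $d\ge3$ the effect can survive. Consider finitely many $C^2$ vector fields vanishing at the origin, whose linear parts are controllable on $\GLp$ and whose quadratic parts avoid an explicit proper subspace. We construct a switching law under which all nearby fields vanishing at the origin have an exponentially stable linear approximation, while almost no solution converges to the origin. The excluded subspace is sharp. Finally, for each number of subsystems, one switching law separates the two exponents for all controllable tuples in all dimensions $d\ge3$.
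\end{abstract}

\begin{keyword}
Switching system \sep stability by first approximation \sep Perron effect \sep Liao-type exponent \sep central exponent
\MSC[2020] 34D08 \sep 34D10 \sep 93C30 \sep 93D09
\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}

Let $d\ge2$, let $\mathcal I$ be a set of indices, and write $\R_+=(0,+\infty)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the associated operator norm. Suppose that for each $i\in\mathcal I$ we are given continuous functions $A_i\colon\R_+\to\R^{d\times d}$ and $F_i\colon\R_+\times\R^d\to\R^d$ with
\begin{equation*}
\|A_i(t)\|\le\alpha\quad\textrm{and}\quad\|F_i(t,x)\|\le L\|x\|,
\end{equation*}
where $\alpha$ and $L$ do not depend on $i,t,x$. A \emph{switching law} is a function $u\colon\R_+\to\mathcal I$ that is constant on intervals $(\tau_{n-1},\tau_n]$, where $0=\tau_0<\tau_1<\dotsb$ and $\tau_n\to+\infty$. The lengths of these intervals are its \emph{dwell times}. We consider the switching system
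\begin{equation}\label{eq1.1}
\dot x(t)=A_{u(t)}(t)x(t)+F_{u(t)}(t,x(t))
\end{equation}
and its linear approximation $\bA_u$,
\begin{equation}\label{eq1.2}
\dot v(t)=A_{u(t)}(t)v(t).
\end{equation}
Let $\Phi(t,s)$ be the transition matrix of \eqref{eq1.2}. The system $\bA_u$ is called exponentially stable if its maximal Lyapunov exponent
\begin{equation*}
\blambda(\bA_u)=\limsup_{t\to+\infty}\frac1t\log\|\Phi(t,0)\|
\end{equation*}
is negative.

Perron \cite{Perron} discovered that a negative Lyapunov exponent does not guarantee stability under perturbations, not even under perturbations of higher order. For this reason Dai, Huang and Xiao \cite{DHX10,DHX11} based their stability criteria for triangular switching systems on larger quantities, the \emph{Liao-type exponents}. The best of these is the upper central exponent of Vinograd \cite{BVGN}, which we denote by $\bchi(\bA_u)$. By a theorem of Millionshchikov \cite{Mil}, $\bchi$ is the upper limit of $\blambda$ under uniformly small \emph{time-dependent} linear perturbations. The Perron effect has been studied extensively; see \cite{Izobov,LK}, and \cite{BB} for perturbations depending on a parameter. In the constructions known to us, the system and its perturbation are designed together as functions of time. For typical signals of an ergodic switching process, on the other hand, the Liao-type exponents approach $\blambda$; see Dai \cite{Dai}.

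These results leave a basic question unanswered. A switching system often consists of finitely many time-invariant subsystems, known only approximately, and of a deterministic law with no statistical regularity. Suppose that the law is fixed. Is the inequality $\blambda<\bchi$ then a coincidence, which a typical small change of the subsystems removes? Or can the first approximation give the wrong answer on an open set of subsystems? We show that the answer depends on the dimension.
\begin{enumerate}
\item[(i)] Let $d=2$, and let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For every system \eqref{eq1.2}, the exponent $\bchi$ is the upper limit of $\blambda$ under the \emph{constant} perturbations $\theta J$ as $\theta\to0$. For every law, $\blambda=\bchi$ for almost every finite tuple of constant matrices (Theorem~\ref{thm3.1} and Corollary~\ref{cor3.2}).
\item[(ii)] Let $d\ge3$. Consider finitely many $C^2$ vector fields vanishing at $0$, whose linear parts are controllable on $\GLp$. Unless their quadratic parts lie in an explicit proper subspace, there is a law under which these fields, and all nearby fields vanishing at $0$, satisfy $\blambda<0$ while the basin of $0$ has measure zero. On that subspace there is no such law (Theorem~\ref{thm4.2}).
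\item[(iii)] For each $K\ge2$ there is a single law under which $\blambda<\bchi$ for every controllable $K$-tuple of constant matrices, in every dimension $d\ge3$ (Theorem~\ref{thm5.1}).
\end{enumerate}

We briefly describe the methods and their origins. For (i) we let $\theta$ be complex. Complex rotations and the cones they preserve come from Herman \cite{Herman} and Avila and Bochi \cite{AB}, and the return to real parameters by subharmonicity is an idea of Craig and Simon \cite{CS}. Exceptional sets of capacity zero are familiar for transfer matrices of Jacobi operators \cite{Simon}, and exceptional sets of dimension zero occur for random products depending on a parameter \cite{GK}. What is added here is the identification of the central exponent, with no stationarity assumption.

For (ii) we modulate the dwell times by Perron's function $t\sin\log t$, and we exploit the fact that it is holomorphic in a half-plane. When $d\ge3$, a real multiplier can overtake a pair of complex multipliers in modulus without colliding with them. A constant coupling between the two then averages out with exponential accuracy. This is the mechanism of the delayed loss of stability studied by Neishtadt \cite{Nei84,Nei87} and, for maps, by Baesens \cite{Baesens}. A resonant quadratic term does not average out, and it destroys stability. To our knowledge, no Perron effect on an open set of time-invariant subsystems has been exhibited before.

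Section~\ref{sec2} defines the Liao-type exponent without triangularity and recalls its elementary properties. Statements (i), (ii) and (iii) are proved in Sections~\ref{sec3}, \ref{sec4} and~\ref{sec5}, respectively. Section~\ref{sec6} discusses their scope.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Liao-type exponent of a general switching system}\label{sec2}

A \emph{partition} is a set $\cP\subset\R_+$ with finitely many points in each bounded interval. Its \emph{mesh} is the supremum of the lengths of the components of $\R_+\setminus\cP$. Given $t>0$, list $0$, $t$ and the points of $\cP\cap(0,t)$ as $0=t_0<\dotsb<t_k=t$, and put
\begin{equation*}
S_{\cP}(t)=\sum_{j=1}^k\log\|\Phi(t_j,t_{j-1})\|,\qquad
\bchi_{\cP}=\limsup_{t\to+\infty}\frac{S_{\cP}(t)}t.
\end{equation*}

\begin{defn}\label{def2.1}
The \emph{Liao-type exponent} of $\bA_u$ is $\bchi(\bA_u)=\inf\{\bchi_{\cP}\mid\cP\textrm{ has finite mesh}\}$.
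\end{defn}

For diagonal subsystems, $\log\|\Phi(t,s)\|$ is the largest of the integrals of the diagonal entries over $[s,t]$. In that case $\bchi_{\cP}$ is the quantity in \cite[Definition~2.1]{DHX11}. The next lemma is classical \cite{BVGN}. Its first part says that $\bchi$ is the upper central exponent, and its last part is the general form of the stability criterion in \cite[Theorem~3.1]{DHX11}.

\begin{lem}\label{lem2.2}
The following statements hold for every system $\bA_u$.
\begin{enumerate}
\item[(1)] $\bchi=\lim_{T\to+\infty}\bchi_{T\N}$, and $\bchi_{2T\N}\le\bchi_{T\N}$ for all $T>0$.
\item[(2)] If a partition $\cP'$ has $o(t)$ points in $(0,t)$, then $\bchi_{\cP'}\le\bchi$. In particular $\blambda\le\bchi$.
\item[(3)] If $\bchi<0$, there are $\delta,a,C>0$ such that, whenever $L\le\delta$, every solution of \eqref{eq1.1} satisfies $\|x(t)\|\le Ce^{-at}\|x(0)\|$.
\end{enumerate}
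\end{lem}

\begin{proof}
We have $\bigl|\log\|\Phi(t,s)\|\bigr|\le\alpha|t-s|$. Hence adding a point to a partition of mesh at most $\varDelta$ increases the sum $S(t)$ by an amount between $0$ and $2\alpha\varDelta$. If $\cP$ has mesh $\varDelta$ and $\cP'$ is arbitrary, then
\begin{equation*}
S_{\cP'}(t)\le S_{\cP\cup\cP'}(t)\le S_{\cP}(t)+2\alpha\varDelta\,\#\bigl(\cP'\cap(0,t)\bigr).
\end{equation*}
This gives (1) and (2); note that $\blambda=\bchi_\emptyset$. For (3), fix $T$ with $\bchi_{T\N}<0$. Variation of constants yields
\begin{equation*}
\|x(kT+T)\|\le\bigl(1+LTe^{(2\alpha+L)T}\bigr)\,\|\Phi(kT+T,kT)\|\,\|x(kT)\|,
\end{equation*}
so it suffices to choose $\delta$ with $\delta e^{(2\alpha+\delta)T}<|\bchi_{T\N}|$.
\end{proof}

The following switching version of Perron's example fixes notation that will be used again in Section~\ref{sec4}.

\begin{Example}\label{ex2.3}
On the half-plane $\re\zeta>0$ consider the holomorphic functions
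\begin{equation*}
W(\zeta)=\zeta(1-\sin\log\zeta),\qquad s(\zeta)=W(\zeta+1)-W(\zeta).
\end{equation*}
Since $W'(\zeta)=1-\sin\log\zeta-\cos\log\zeta$ and $|\im\log\zeta|<\pi/2$, we have
\begin{equation}\label{eq2.1}
|s(\zeta)|\le7\quad(\re\zeta>0),\qquad |s(t)|\le3\quad\textrm{and}\quad0\le W(t)\le2t\quad(t>0).
\end{equation}
For $\ell\ge1$, the integers $m_\ell=\lfloor e^{2\pi\ell}\rfloor$ and $n_\ell=\lfloor e^{2\pi\ell+\pi/2}\rfloor$ satisfy
\begin{equation}\label{eq2.2}
|W(m_\ell)-m_\ell|\le4,\qquad W(n_\ell)\le3,\qquad m_\ell<n_\ell\le5m_\ell.
\end{equation}
Let $A_1=\diag(1,0)$ and $A_2=\diag(-1,0)$. In the $n$th cycle, use $A_1$ for time $1$ and then $A_2$ for time $1+s(n)/4$. The transition matrix over the cycles $j,\dotsc,k-1$ is $\diag(e^{(W(j)-W(k))/4},1)$. Thus $\blambda=0$. Cutting at the beginnings of the cycles $m_\ell$ and $n_\ell$, we get $\bchi>0$ from Lemma~\ref{lem2.2}(2). Subtracting a small positive multiple of the identity from both matrices gives $\blambda<0<\bchi$.
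\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A criterion of exponential stability in the plane}\label{sec3}

In this section $d=2$. The subsystems may depend on time, there may be infinitely many of them, and the law $u$ is arbitrary. We write $\blambda(\theta)$ and $\bchi(\theta)$ for the exponents of
\begin{equation}\label{eq3.1}
\dot v(t)=\bigl(A_{u(t)}(t)+\theta J\bigr)v(t).
\end{equation}

\begin{thm}\label{thm3.1}
For every planar system $\bA_u$, the set of real $\theta$ with $\blambda(\theta)\ne\bchi(\theta)$ has logarithmic capacity zero, and hence Hausdorff dimension zero. Moreover,
\begin{equation}\label{eq3.2}
\bchi(\bA_u)=\limsup_{\theta\to0,\ \theta\in\R}\blambda(\theta).
\end{equation}
Consequently, the following conditions are equivalent.
\begin{enumerate}
\item[(a)] $\bchi(\bA_u)<0$.
\item[(b)] There is $\delta>0$ such that \eqref{eq1.1} is globally exponentially stable for all perturbations with $L\le\delta$.
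\item[(c)] There is $\delta>0$ such that the linear subsystems $A_i(t)+\delta I+\theta J$ give an exponentially stable system under $u$ for every constant $\theta\in(-\delta,\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
The definitions of the exponents, and parts (1) and (2) of Lemma~\ref{lem2.2}, make sense for complex $\theta$. Let $\Phi_\theta$ be the transition matrix of \eqref{eq3.1} on $\mathbb C^2$.

\emph{Step 1: $\blambda(\theta)=\bchi(\theta)$ for $\theta\notin\R$.} By complex conjugation we may assume $\im\theta>0$. Put $\beta=2\alpha+|\theta|$ and $a=\im\theta/\beta\in(0,1]$. We claim that
\begin{equation}\label{eq3.3}
\prod_{k=1}^n\|\Phi_\theta(kT,kT-T)\|\le(12/a)^n\|\Phi_\theta(nT,0)\|\qquad\textrm{for all }n\ge1\textrm{ and }T>0.
\end{equation}
Removing the scalar part of $A_{u(t)}(t)$ multiplies both sides by the same factor. So we may assume that $A_{u(t)}(t)$ is traceless and has norm at most $2\alpha$.

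Use the unitary coordinates $z=(v_1+\mathrm iv_2)/\sqrt2$ and $w=(v_1-\mathrm iv_2)/\sqrt2$, and set
\begin{equation*}
\Theta(v)=|w|^2-|z|^2=-\mathrm i\det(\bar v,v).
\end{equation*}
A real traceless matrix contributes nothing to the derivative of $\Theta$, and $J$ acts as $(z,w)\mapsto(\mathrm iz,-\mathrm iw)$. Hence every solution of \eqref{eq3.1} satisfies
\begin{equation}\label{eq3.4}
\frac d{dt}\Theta(v(t))=2\im\theta\,\|v(t)\|^2\ge0.
\end{equation}
Take the solution with $(z,w)=(0,1)$ at $t=0$. The ratio $\kappa=\Theta(v)/\|v\|^2$ satisfies $\kappa(0)=1$ and $\dot\kappa\ge2\beta(a-|\kappa|)$. Therefore $\kappa(t)\ge a$ for all $t\ge0$.

Fix $t\ge t'\ge0$ and write $\Phi=\Phi_\theta(t,t')$. If $\xi\in\mathbb C^2$ and $\|\xi\|\le a\|v(t')\|/3$, then
\begin{equation*}
\Theta(v(t')+\xi)\ge\bigl(a-2a/3-a^2/9\bigr)\|v(t')\|^2>0.
\end{equation*}
By \eqref{eq3.4}, $\Theta(v(t)+\Phi\xi)>0$ as well. In particular the $w$-coordinate of $v(t)+\Phi\xi$ does not vanish anywhere on this complex ball, which forces $|w(\Phi\xi)|<|w(v(t))|$. It follows that
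\begin{equation*}
\|v(t)+\Phi\xi\|\le\sqrt2\,|w(v(t)+\Phi\xi)|\le2\sqrt2\,\|v(t)\|.
\end{equation*}
Thus $\|\Phi\xi\|\le4\|v(t)\|$, that is, $\|\Phi_\theta(t,t')\|\le(12/a)\|v(t)\|/\|v(t')\|$. Multiplying these inequalities proves \eqref{eq3.3}. Hence $\bchi_{T\N}(\theta)\le\blambda(\theta)+T^{-1}\log(12/a)$, and Step~1 follows on letting $T\to+\infty$.

\emph{Step 2: real parameters.} We use two facts from potential theory \cite[Sections~2.7 and~3.4]{Ransford}. First, two subharmonic functions on $\mathbb C$ that agree almost everywhere are equal. Second, the upper limit of a sequence of subharmonic functions that is locally uniformly bounded above agrees with a subharmonic function outside a Borel set of capacity zero (the Brelot--Cartan theorem).

For fixed $T$, the functions $\theta\mapsto\log\|\Phi_\theta(kT,kT-T)\|$ are subharmonic. On every disc they are bounded and Lipschitz, uniformly in $k$. So $\bchi_{T\N}(\theta)$ is continuous, and it is subharmonic by Fatou's lemma. By Lemma~\ref{lem2.2}(1), $\bchi(\theta)$ is a decreasing limit of such functions, and is therefore subharmonic.

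By the Brelot--Cartan theorem, $\blambda(\theta)=\limsup_n n^{-1}\log\|\Phi_\theta(n,0)\|$ agrees with a subharmonic function $\blambda^*$ outside a Borel set $Z$ of capacity zero. Both $Z$ and $\R$ have zero area, so Step~1 gives $\blambda^*=\bchi$ almost everywhere, hence everywhere. Thus $\blambda=\bchi$ outside $Z$.

\emph{Step 3: formula \eqref{eq3.2}.} The inequality ``$\ge$'' holds because $\blambda\le\bchi$ and $\bchi$ is upper semicontinuous. Conversely, suppose that $\blambda(\theta)\le b$ for all real $\theta$ with $0<|\theta|<\varepsilon$. Then $\bchi\le b$ on $(-\varepsilon,\varepsilon)\setminus(Z\cup\{0\})$. Choose $b'\ge b$ with $\bchi\le b'$ on the disc $|\theta|\le\varepsilon$. Borel sets of capacity zero have harmonic measure zero. So the two-constants theorem \cite[Section~4.3]{Ransford}, applied in the upper and in the lower half-disc, gives
\begin{equation*}
\bchi(\theta)\le b+(b'-b)\,\omega(\theta)\qquad(|\theta|<\varepsilon,\ \theta\notin\R),
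\end{equation*}
where $\omega(\theta)$ is the harmonic measure of the bounding semicircle. As $\omega(\theta)\to0$ when $\theta\to0$, the sub-mean-value inequality on small discs yields $\bchi(0)\le b$. This proves \eqref{eq3.2}.

Finally, (a) implies (b) by Lemma~\ref{lem2.2}(3), and (c) is a special case of (b). If (c) holds, then $\blambda(\theta)<-\delta$ near $0$, and (a) follows from \eqref{eq3.2}.
\end{proof}

\begin{cor}\label{cor3.2}
Let $u$ be any switching law with values in $\{1,\dotsc,K\}$. The set of tuples of constant matrices $\bA\in(\R^{2\times2})^K$ with $\blambda(\bA_u)<\bchi(\bA_u)$ is meagre and has Lebesgue measure zero.

Suppose that $\bA$ lies outside this set and $\blambda(\bA_u)<0$, or else that $\blambda<0$ on a neighborhood of $\bA$. Then the origin is locally exponentially stable for $\dot x=f_{u(t)}(x)$, for all $C^1$ vector fields with $f_i(0)=0$ and $Df_i(0)=A_i$.
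\end{cor}

\begin{proof}
The function $\bA\mapsto\bchi(\bA_u)$ is the infimum of the continuous functions $\bchi_{T\N}$, so it is upper semicontinuous. The set in question is therefore the union of the closed sets
\begin{equation*}
\bigl\{\bA\mid\bchi(\bA_u)\ge b\textrm{ and }\|\Phi(n,0)\|\le e^{an}\textrm{ for all }n\ge N\bigr\}
\end{equation*}
over $N\in\N$ and rational $a<b$. By Theorem~\ref{thm3.1} it meets each line parallel to $(J,\dotsc,J)$ in a null set. So it is null by Fubini's theorem, and the closed sets above are nowhere dense. In both cases of the second assertion we have $\bchi(\bA_u)<0$. It remains to apply Lemma~\ref{lem2.2}(3) to the functions $f_i(x)-A_ix$, cut off outside a small ball.
\end{proof}

For instance, the exponentially stable system at the end of Example~\ref{ex2.3} becomes exponentially unstable when suitable arbitrarily small constant matrices $\theta J$ are added to its subsystems.

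%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A criterion for the persistent Perron effect}\label{sec4}

From now on, a \emph{system} is a tuple $f=(f_1,\dotsc,f_K)$ of $C^2$ vector fields near $0\in\R^d$ with
\begin{equation*}
f_i(x)=A_ix+Q_i(x)+o(\|x\|^2),
\end{equation*}
where $A_i$ is a constant matrix and $Q_i\colon\R^d\to\R^d$ is a homogeneous quadratic map. The pair $(\bA,\bQ)$ formed by these two tuples is the \emph{jet} of $f$. Jets form a finite-dimensional vector space.

\begin{defn}\label{def4.1}
A switching law $u$ produces a \emph{persistent Perron effect} at $(\bA,\bQ)$ if there are a neighborhood $\mathcal U$ of this jet and a number $a>0$ such that, for every system $f$ with jet in $\mathcal U$,
\begin{enumerate}
\item[(1)] the linear approximation of $\dot x=f_{u(t)}(x)$ has $\blambda\le-a$;
\item[(2)] the origin is Lyapunov unstable for $\dot x=f_{u(t)}(x)$, and the initial states whose solutions converge to it form a set of Lebesgue measure zero.
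\end{enumerate}
\end{defn}

By Corollary~\ref{cor3.2}, this never happens in the plane. To state the result for $d\ge3$ we need two more notions.

A \emph{word} is a finite piece of a switching law, that is, a sequence $(i_1,t_1),\dotsc,(i_k,t_k)$ of indices and positive dwell times. Its \emph{matrix} is $e^{t_kA_{i_k}}\dotsm e^{t_1A_{i_1}}$, and its \emph{map} is the corresponding composition of the flows of the $f_i$. Concatenations of words are read from left to right in time. The tuple $\bA$ is \emph{controllable} if every element of $\GLp$ is the matrix of a word \cite{JS}. Controllable tuples form a nonempty open set for all $K\ge2$ and $d\ge3$; see Example~\ref{ex5.2}.

A quadratic map is \emph{radial} if it equals $\varphi(x)x$ for a linear form $\varphi$. A substitution $\tilde x=x+\psi(x)$, with $\psi$ quadratic, keeps $A_i$ and replaces $Q_i(x)$ by $Q_i(x)+D\psi(x)A_ix-A_i\psi(x)$. A jet is \emph{projective} if one such substitution makes all the $Q_i$ radial. The space of quadratic maps has dimension $N=d^2(d+1)/2$. For fixed $\bA$, the tuples $\bQ$ giving projective jets thus form a linear subspace of dimension at most $N+Kd$. This is less than $KN$ when $K\ge2$ and $d\ge3$.

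\begin{thm}\label{thm4.2}
Let $d\ge3$ and let $\bA$ be controllable. There is a switching law producing a persistent Perron effect at $(\bA,\bQ)$ if and only if this jet is not projective. The law can be chosen with a periodic sequence of indices and with all dwell times in a compact subinterval of $\R_+$.
\end{thm}

The proof rests on three lemmas about a discrete-time model. Write $x=(y,z,w)\in\R\times\R^2\times\R^{d-3}$, with $w$ absent if $d=3$. The word ``block'' refers to this splitting unless a size is specified. With $s$ as in Example~\ref{ex2.3} and a small parameter $\gamma>0$, put
\begin{equation}\label{eq4.1}
M_*=\diag\bigl(1,J,\tfrac12I\bigr),\qquad
D(\zeta)=e^{-\gamma}\diag\bigl(e^{-100\gamma s(\zeta)},J,\tfrac12I\bigr).
\end{equation}
By \eqref{eq2.1}, $D(\zeta)\to M_*$ uniformly on $\re\zeta>0$ as $\gamma\to0$. A \emph{$\delta$-perturbation} is a holomorphic matrix function $E$ on this half-plane that is real on the real axis and satisfies $\|E(\zeta)\|\le\delta$. We study the matrices
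\begin{equation*}
M_n=D(n)+E(n)\quad(n\ge1),\qquad M(k,j)=M_{k-1}\dotsm M_j\quad(k\ge j\ge1).
\end{equation*}

The first lemma removes the coupling $E$ up to an exponentially small error. It is a variant of the averaging procedure of \cite{Nei84}. The essential point is that the rate $c$ does not depend on $\gamma$.

\begin{lem}\label{lem4.3}
There are constants $c,C_0,r_0>0$, depending only on $d$, with the following property. If $\|D(\zeta)-M_*\|\le r_0$ on the half-plane and $E$ is a $\delta$-perturbation with $\delta\le r_0$, then there are real invertible matrices $P_n$ and real block diagonal matrices $D_n$ such that, for all $n\ge1$,
\begin{equation*}
\|P_n-I\|\le C_0\delta,\qquad\|D_n-D(n)\|\le C_0\delta,\qquad
\|P_{n+1}^{-1}M_nP_n-D_n\|\le C_0\delta e^{-cn}.
\end{equation*}
\end{lem}

\begin{proof}
Let $X^{\rm d}$ and $X^{\rm o}$ denote the block diagonal and block off-diagonal parts of a matrix $X$. Then $\|X^{\rm d}\|\le\|X\|$ and $\|X^{\rm o}\|\le2\|X\|$. The blocks of $M_*$ have disjoint spectra, so $\mathcal LX=M_*X-XM_*$ is invertible on block off-diagonal matrices. Put $b=\|\mathcal L^{-1}\|$, and choose $r_0>0$ and $R\in\N$ with $b(7r_0+1/R)\le1/2$.

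For a holomorphic block off-diagonal function $X$ on the half-plane, set $X^+(\zeta)=X(\zeta+1)$ and $\Lambda_X=D+(E(I+X))^{\rm d}$. Then
\begin{equation}\label{eq4.2}
(D+E)(I+X)-(I+X^+)\Lambda_X=\mathcal LX+\mathcal N(X),
\end{equation}
where
\begin{equation*}
\mathcal N(X)=(D-M_*)X+(E(I+X))^{\rm o}-X^+(\Lambda_X-M_*)-(X^+-X)M_*
\end{equation*}
is block off-diagonal. Let $|X|_k$ be the supremum of $\|X(\zeta)\|$ over $\re\zeta>kR$. Cauchy's estimate gives $|X^+-X|_{k+1}\le|X|_k/R$. If $|X|_k\le1$ and $|\tilde X|_k\le1$, estimating the four terms of $\mathcal N$ in turn gives
\begin{equation*}
|\mathcal N(X)-\mathcal N(\tilde X)|_{k+1}\le(r_0+2r_0+4r_0+1/R)\,|X-\tilde X|_k.
\end{equation*}
Define $X_0=0$ and $X_{k+1}=-\mathcal L^{-1}\mathcal N(X_k)$. These functions are real on the real axis, and $|X_1|_0\le2b\delta$. By induction,
\begin{equation}\label{eq4.3}
|X_{k+1}-X_k|_k\le2^{1-k}b\delta\quad\textrm{and}\quad|X_{k+1}|_k\le4b\delta<1/2.
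\end{equation}

Given $n$, let $k=k(n)=\lfloor(n-1)/R\rfloor$, so that $n>kR$. Set $P_n=I+X_k(n)$ and $D_n=\Lambda_{X_k}(n)$. For $X=X_k$ the right side of \eqref{eq4.2} equals $\mathcal L(X_k-X_{k+1})$, which is $O(2^{-k}\delta)$ at $\zeta=n$. Since $k(n+1)\in\{k,k+1\}$, \eqref{eq4.3} also gives $P_{n+1}=I+X_k(n+1)+O(2^{-k}\delta)$. Therefore $M_nP_n-P_{n+1}D_n=O(2^{-k}\delta)$, and the lemma holds with $c=(\log2)/R$.
\end{proof}

The second lemma shows that Perron's cancellation survives every small perturbation of this kind.

\begin{lem}\label{lem4.4}
For every sufficiently small $\gamma>0$ there are $\delta,C,\ell_0>0$ such that, for every $\delta$-perturbation $E$,
\begin{align}
\|M(k,1)\|&\le Ce^{-\gamma k/2}&&(k\ge1),\label{eq4.4}\\
\|M(n_\ell,1)\|&\le e^{-50\gamma m_\ell}\,\|M(n_\ell,m_\ell)\|\,\|M(m_\ell,1)\|&&(\ell\ge\ell_0).\label{eq4.5}
\end{align}
\end{lem}

\begin{proof}
Take $\gamma$ so small that Lemma~\ref{lem4.3} applies, $1000\gamma\le c$ and $e^{301\gamma}\le3/2$.

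We begin with a volume estimate. There is $\varepsilon_1=\varepsilon_1(\gamma)>0$ such that, for any real matrices $L_n$ with $\|L_n-D(n)\|\le\varepsilon_1$,
\begin{equation}\label{eq4.6}
\det\,[L_{k-1}\dotsm L_j]_3\ge e^{-100\gamma W(k)-4\gamma k}\qquad(k>j\ge1),
\end{equation}
where $[\,\cdot\,]_3$ is the upper left $3\times3$ block. Indeed, let $S$ be a $(d-3)\times3$ matrix with $\|S\|\le1$. If $\varepsilon_1$ is small, then
\begin{equation*}
L_n\begin{bmatrix}I\\S\end{bmatrix}=\begin{bmatrix}I\\S'\end{bmatrix}R_n,\qquad
\bigl\|R_n-[D(n)]_3\bigr\|\le2\varepsilon_1,\qquad
\|S'\|\le\bigl(\tfrac12+2\varepsilon_1\bigr)\|R_n^{-1}\|\le1,
\end{equation*}
and $\det R_n\ge e^{-100\gamma s(n)-4\gamma}$. Starting from $S=0$, we obtain $[L_{k-1}\dotsm L_j]_3=R_{k-1}\dotsm R_j$. Since $W(j)\ge0$, this proves \eqref{eq4.6}.

Now put $B_n=P_{n+1}^{-1}M_nP_n$, and let $\mu_n$ be the first diagonal entry of $D_n$. By Lemma~\ref{lem4.3} we can choose $\delta\le\gamma$ so small that
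\begin{equation}\label{eq4.7}
\begin{gathered}
\|P_n^{\pm1}\|\le2,\qquad\|B_n-D_n\|\le e^{-cn},\qquad\|B_n-D(n)\|\le\varepsilon_1/2,\qquad\|B_n\|\le e^{300\gamma},\\
e^{-3\gamma/2}\le\mu_ne^{100\gamma s(n)}\le e^{-\gamma/2},
\end{gathered}
\end{equation}
and the other blocks of $D_n$ have norm at most $e^{-\gamma/2}$. Write $B(k,j)=B_{k-1}\dotsm B_j$ and $\Delta(k,j)=D_{k-1}\dotsm D_j$. From $0\le W(t)\le2t$ we get $\|\Delta(k,j)\|\le e^{-\gamma k/2+201\gamma j}$. The identity
\begin{equation*}
B(k,j)-\Delta(k,j)=\sum_{n=j}^{k-1}\Delta(k,n+1)(B_n-D_n)B(n,j)
\end{equation*}
then gives
\begin{equation}\label{eq4.8}
\|B(k,j)-\Delta(k,j)\|\le e^{-\gamma k/2}\sum_{n\ge1}e^{201\gamma(n+1)-cn+300\gamma n}\le Ce^{-\gamma k/2}.
\end{equation}
Here and in the rest of this proof, $C$ denotes constants independent of $E,j,k,\ell$. Taking $j=1$ proves \eqref{eq4.4}.

By \eqref{eq2.2} and \eqref{eq4.7}, the first entry of $\Delta(n_\ell,m_\ell)$ is at least $C^{-1}e^{94\gamma m_\ell}$. So \eqref{eq4.8} gives $\|B(n_\ell,m_\ell)\|\ge C^{-1}e^{94\gamma m_\ell}$ for large $\ell$. By \eqref{eq4.6}, $\|B(m_\ell,1)\|^3\ge C^{-1}e^{-104\gamma m_\ell}$. The product of the two norms on the right of \eqref{eq4.5} is therefore at least $C^{-1}e^{59\gamma m_\ell}$, while the left side is bounded. This proves \eqref{eq4.5}.
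\end{proof}

The third lemma produces the instability. For a quadratic map $q$ with first component $q^y$, define its \emph{resonant coefficient} by
\begin{equation*}
\rho(q)=q^y(e_2)+q^y(e_3),
\end{equation*}
where $e_1,\dotsc,e_d$ is the standard basis. Thus $\rho(q)$ is the trace of $q^y$ on the $z$-plane.

\begin{lem}\label{lem4.5}
Let $q$ be a quadratic map with $\rho(q)\ne0$. There is $\varepsilon>0$ such that, for every sufficiently small $\gamma>0$, the following holds for some $\delta>0$.

Let $E$ be a $\delta$-perturbation. Let $G_n$, $n\ge1$, be $C^2$ maps on a common ball about $0$, whose second derivatives are equicontinuous at $0$. Assume that $G_n(0)=0$, that $DG_n(0)=M_n$, and that the quadratic part of $G_n$ is within $\varepsilon$ of $q$. Then there is $r>0$ such that, for each $j\ge1$, the points $x_j$ whose orbits $x_{n+1}=G_n(x_n)$ satisfy $\|x_n\|\le r$ for all $n\ge j$ form a null set.
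\end{lem}

\begin{proof}
After the reflection $y\mapsto-y$, if necessary, we have $\rho=\rho(q)>0$. We keep the notation and the choices of the preceding proof, and work with the maps $T_n=P_{n+1}^{-1}\circ G_n\circ P_n$. Uniformly in $n$, they have the form
\begin{equation*}
T_n(p)=B_np+q_n(p)+o(\|p\|^2),\qquad p=(y,z,w).
\end{equation*}
As $\varepsilon$ and $\gamma$ tend to zero, we have $B_n\to M_*$, $\mu_n\to1$ and $q_n\to q$, uniformly in $n$.

\emph{Step 1: a one-sided inequality.} Write $q^y(0,z,0)=\frac\rho2\|z\|^2+q_0(z)$. The form $q_0$ is traceless, so $q_0(Jz)=-q_0(z)$. Set $h(p)=\frac12q_0(z)-b_0\|w\|^2$ and
\begin{equation*}
H(p)=q^y(p)+h(M_*p)-h(p)=q^y(p)-q_0(z)+\tfrac34b_0\|w\|^2.
\end{equation*}
For a large constant $b_0$, the form $H$ is positive definite on $\{y=0\}$. Hence there are $b,\kappa>0$, depending only on $q$, with $H(p)+by^2\ge3\kappa\|p\|^2$. For small $\varepsilon$ and $\gamma$, the forms
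\begin{equation*}
H_n(p)=q_n^y(p)+h(B_np)-\mu_nh(p)
\end{equation*}
then satisfy $H_n(p)+by^2\ge2\kappa\|p\|^2$. The function $Y(p)=y+h(p)$ obeys
\begin{equation*}
Y(T_n(p))=\mu_nY(p)+((B_n-D_n)p)^y+H_n(p)+o(\|p\|^2),
\end{equation*}
and $y^2=Y(p)^2+O(\|p\|^3)$. So there is $r_1\in(0,1)$ such that, for $\|p\|\le r_1$ and all $n$,
\begin{equation}\label{eq4.9}
Y(T_n(p))\ge\nu_n(p)Y(p)+\kappa\|p\|^2-e^{-cn},\qquad\textrm{where }\nu_n(p)=\mu_n-bY(p).
\end{equation}
By \eqref{eq4.7} we can decrease $r_1$ so that on this ball we also have
\begin{equation}\label{eq4.10}
e^{-2\gamma}\le\nu_n(p)e^{100\gamma s(n)}\le1\quad\textrm{and}\quad\|DT_n(p)-D(n)\|\le\varepsilon_1.
\end{equation}

\emph{Step 2: orbits that remain in the ball are very small at the times $m_\ell$.} Fix $j$. Let $Z$ be the compact set of points $p_j$ whose orbits $p_{n+1}=T_n(p_n)$ satisfy $\|p_n\|\le r_1$ for all $n\ge j$. From here on, $C$ may depend on $j$, but not on $n$, $\ell$ or the point of $Z$. For such an orbit put $\Pi_n=\nu_j(p_j)\dotsm\nu_{n-1}(p_{n-1})$, with $\Pi_j=1$. By \eqref{eq4.10},
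\begin{equation*}
C^{-1}e^{-100\gamma W(n)-2\gamma n}\le\Pi_n\le Ce^{-100\gamma W(n)}.
\end{equation*}
Divide \eqref{eq4.9} by $\Pi_{n+1}$ and sum over $j\le n<n_\ell$. For $m_\ell\ge j$, keeping only one of the nonnegative terms, we get
\begin{equation*}
\frac{\kappa\|p_{m_\ell}\|^2}{\Pi_{m_\ell+1}}
\le\frac{Y(p_{n_\ell})}{\Pi_{n_\ell}}-Y(p_j)+\sum_{n\ge j}\frac{e^{-cn}}{\Pi_{n+1}}.
\end{equation*}
The series is at most $C$, because $1/\Pi_n\le Ce^{202\gamma n}$. By \eqref{eq2.2}, $1/\Pi_{n_\ell}\le Ce^{10\gamma m_\ell}$ and $\Pi_{m_\ell+1}\le Ce^{-100\gamma m_\ell}$. Since $Y$ is bounded on the ball, we conclude that
\begin{equation}\label{eq4.11}
\|p_{m_\ell}\|\le Ce^{-45\gamma m_\ell}.
\end{equation}

\emph{Step 3: comparison of volumes.} Fix $w$ and let $Z_w=\{(y,z)\in\R^3\mid(y,z,w)\in Z\}$. Let $\Psi_\ell(y,z)$ consist of the first three coordinates of $T_{m_\ell-1}\circ\dotsb\circ T_j(y,z,w)$. This map is $C^1$ near $Z_w$. By \eqref{eq4.6} and \eqref{eq4.10}, its Jacobian on $Z_w$ is at least $C^{-1}e^{-104\gamma m_\ell}$.

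The map $\Psi_\ell$ is also injective on $Z_w$. Indeed, the difference of two orbits in the ball evolves by matrices $L_n$ that are averages of $DT_n$ over segments. These matrices satisfy the hypothesis of \eqref{eq4.6}, so $[L_{m_\ell-1}\dotsm L_j]_3$ is invertible. The change of variables formula and \eqref{eq4.11} now give
\begin{equation*}
C^{-1}e^{-104\gamma m_\ell}\operatorname{vol}(Z_w)\le\operatorname{vol}\bigl(\Psi_\ell(Z_w)\bigr)\le Ce^{-135\gamma m_\ell}.
\end{equation*}
Letting $\ell\to\infty$ shows that $Z_w$ is null. By Fubini's theorem $Z$ is null. Since $\|P_n^{-1}\|\le2$, the lemma holds with $r=r_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4.2}]
Suppose first that the jet is projective. Then some system with this jet is, in suitable coordinates, exactly $f_i(x)=A_ix+\varphi_i(x)x$. Under any law $u$ its solutions are
\begin{equation*}
x(t)=v(t)\Big/\Bigl(1-\int_0^t\varphi_{u(t')}(v(t'))\,dt'\Bigr),\qquad v(t)=\Phi(t,0)x(0).
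\end{equation*}
If $\blambda(\bA_u)<0$, the denominator stays above $1/2$ for small $x(0)$, and the origin is stable. So no law produces a persistent Perron effect.

Suppose now that the jet is not projective.

\emph{Step 1: regular words.} Call a word \emph{regular} if the derivative of its matrix with respect to its dwell times maps onto $\R^{d\times d}$. There are countably many finite sequences of indices, and the matrices of words fill $\GLp$. So a regular word exists by Sard's theorem. A concatenation that contains a regular word is regular. By controllability, every element of $\GLp$ is thus the matrix of a regular word.

\emph{Step 2: a regular word with matrix $M_*$ and nonzero resonant coefficient.} Let $\mathsf c$ be a word with matrix $2I$, and let $p$ be the quadratic part of its map. The substitution $\tilde x=x-p(x)/2$ removes $p$. It induces a homeomorphism of the space of jets and does not affect the assertion, so we may assume $p=0$. In these coordinates some $Q_i$ is not radial. The time-$t$ map of $f_i$ is $g(x+\hat q(x))+o(\|x\|^2)$, where
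\begin{equation*}
g=e^{tA_i},\qquad\hat q(x)=\int_0^te^{-t'A_i}Q_i(e^{t'A_i}x)\,dt'=tQ_i(x)+O(t^2).
\end{equation*}
Fix $t>0$ so small that $\hat q$ is not radial, and let $\mathsf a$ be the word $(i,t)$.

A quadratic map that sends each vector to a multiple of itself is radial. Hence there is a positively oriented basis $v_1,\dotsc,v_d$ with $v_1=\hat q(v_2)$. Define $k\in\GLp$ by $ke_3=\eta v_3$ and $ke_j=v_j$ for $j\ne3$. Then $\rho(k^{-1}\hat q\circ k)=1+O(\eta^2)$, which is nonzero for small $\eta>0$.

Let $\mathsf e$ be a word with matrix $k$, and let $\mathsf b$ be a regular word with matrix $M_*(2gk)^{-1}$. The words $\mathsf{ecab}$ and $\mathsf{eacb}$ are regular, and both have matrix $M_*$. The maps of $\mathsf{ca}$ and $\mathsf{ac}$ have quadratic parts $4g\hat q$ and $2g\hat q$. So the quadratic parts of the maps of $\mathsf{ecab}$ and $\mathsf{eacb}$ differ by $M_*k^{-1}\hat q\circ k$. Multiplication by $M_*$ does not change the first component, so this difference has nonzero resonant coefficient. One of the two words therefore has a quadratic part $q$ with $\rho(q)\ne0$. Write that word as $(i_1,t_1^0),\dotsc,(i_m,t_m^0)$.

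\emph{Step 3: the switching law.} By regularity and the holomorphic inverse function theorem, there are holomorphic functions $t_1(M),\dotsc,t_m(M)$ on a complex neighborhood of $M_*$, real on real matrices, such that
\begin{equation*}
e^{t_m(M)A_{i_m}}\dotsm e^{t_1(M)A_{i_1}}=M,\qquad t_j(M_*)=t_j^0,\qquad|t_j(M)-t_j^0|\le t_j^0/2.
\end{equation*}
For small $\gamma$, all the matrices $D(\zeta)$ lie in this neighborhood. Let $u$ be the concatenation of the \emph{cycles}
\begin{equation}\label{eq4.12}
\bigl(i_1,t_1(D(n))\bigr),\dotsc,\bigl(i_m,t_m(D(n))\bigr),\qquad n=1,2,\dotsc.
\end{equation}
The quadratic part of the map of a word depends continuously on the dwell times and on the jet. So we can fix $\gamma$ such that Lemmas~\ref{lem4.4} and~\ref{lem4.5} apply and, for the jet $(\bA,\bQ)$, the quadratic parts of all cycles are within $\varepsilon/2$ of $q$. This fixes the law $u$, and a number $\delta$ that is suitable for both lemmas.

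Let $f'$ be any system whose jet $(\bA',\bQ')$ is close to $(\bA,\bQ)$, and let $G_n$ be the map of the $n$th cycle for $f'$. Then $DG_n(0)=D(n)+E(n)$, where
\begin{equation*}
E(\zeta)=e^{t_m(D(\zeta))A'_{i_m}}\dotsm e^{t_1(D(\zeta))A'_{i_1}}-D(\zeta).
\end{equation*}
The complex dwell times are bounded, so $E(\zeta)=O(\max_i\|A_i'-A_i\|)$ uniformly on the half-plane. Thus, on a small neighborhood $\mathcal U$ of $(\bA,\bQ)$, the function $E$ is a $\delta$-perturbation and the quadratic parts of the $G_n$ are within $\varepsilon$ of $q$. Since the real dwell times range over a compact set, the $G_n$ are defined on a common ball and have equicontinuous second derivatives.

Condition (1) of Definition~\ref{def4.1} now follows from \eqref{eq4.4}. Lemma~\ref{lem4.5} with $j=1$ shows that the origin is unstable. Finally, a solution that converges to the origin lies, at the beginning of some cycle $j$, in the null set of Lemma~\ref{lem4.5}. The maps $x(0)\mapsto x(t)$ are diffeomorphisms onto their images, so the initial states of these solutions form a null set.
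\end{proof}

Controllability was used only to realize the model \eqref{eq4.1} with a nonzero resonant coefficient. In the following example this can be done by hand.

\begin{Example}\label{ex4.6}
On $\R^3=\R\times\R^2$ consider the two vector fields
\begin{equation*}
f_1(y,z)=\Bigl(y+\|z\|^2,\ Jz-\frac{2\gamma}\pi z\Bigr),\qquad f_2(y,z)=(-y,\ 0).
\end{equation*}
In the $n$th cycle, use $f_1$ for time $\pi/2$ and then $f_2$ for time $\pi/2+\gamma+100\gamma s(n)$. The matrix of this cycle is $D(n)$. As $\gamma\to0$, its quadratic part tends uniformly to $q(y,z)=(1-e^{-\pi/2})(\|z\|^2,0)$, and $\rho(q)\ne0$. The argument of Step~3 therefore applies for every sufficiently small fixed $\gamma>0$. Under this law, all pairs of fields that vanish at $0$ and are $C^2$-close to $(f_1,f_2)$ have an exponentially stable linear approximation, and almost none of their solutions converge to $0$.
\end{Example}

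%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One switching law for all controllable linear systems}\label{sec5}

The law in Theorem~\ref{thm4.2} is adapted to a neighborhood of one system. For the gap between the two exponents, the local constructions can be combined. The result should be compared with Corollary~\ref{cor3.2}.

\begin{thm}\label{thm5.1}
For each $K\ge2$ there is a switching law $u$ with values in $\{1,\dotsc,K\}$ such that $\blambda(\bA_u)<\bchi(\bA_u)$ for every $d\ge3$ and every controllable tuple $\bA\in(\R^{d\times d})^K$.
\end{thm}

\begin{proof}
Write $|\mathsf a|$ for the duration of a word $\mathsf a$, and $\Phi_{\mathsf a}(\bA)$ for its matrix. Given a controllable tuple, take any regular word with matrix $M_*$ and form the cycles \eqref{eq4.12}. Let $\mathsf a$ consist of the cycles $1,\dotsc,m_\ell-1$, and $\mathsf b$ of the cycles $m_\ell,\dotsc,n_\ell-1$. By \eqref{eq4.5}, there are a neighborhood $U$ of the tuple and a number $\kappa>0$ such that, for all large $\ell$,
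\begin{equation}\label{eq5.1}
\log\|\Phi_{\mathsf{ab}}(\bA)\|\le\log\|\Phi_{\mathsf a}(\bA)\|+\log\|\Phi_{\mathsf b}(\bA)\|-\kappa|\mathsf{ab}|\qquad\textrm{for all }\bA\in U.
\end{equation}
Both $|\mathsf a|$ and $|\mathsf b|$ tend to infinity with $\ell$. Countably many of these neighborhoods, say $U_1,U_2,\dotsc$ with constants $\kappa_1,\kappa_2,\dotsc$, cover the controllable tuples of all dimensions $d\ge3$.

For $r\ge1$ and $1\le j\le r$, choose a pair $\mathsf a,\mathsf b$ that satisfies \eqref{eq5.1} for $U_j,\kappa_j$ and has $|\mathsf a|,|\mathsf b|\ge r$. Form a word $\mathsf w_r$ by concatenating these $r$ words $\mathsf{ab}$, repeated so that the copies of the $j$th one occupy at least the fraction $2^{-j-1}$ of the duration of $\mathsf w_r$. Let $u$ consist of $N_1$ copies of $\mathsf w_1$, then $N_2$ copies of $\mathsf w_2$, and so on, where $N_r|\mathsf w_r|\ge r|\mathsf w_{r+1}|$. The ending times $T_1<T_2<\dotsb$ of these copies satisfy $T_{k+1}/T_k\to1$.

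Let $\cP$ be the set of ending times of all the words $\mathsf a$ and $\mathsf b$ that make up $u$. It has $o(t)$ points in $(0,t)$. For $\bA\in U_j$, apply \eqref{eq5.1} to the pairs with index $j$ and submultiplicativity to the others. This gives
\begin{equation*}
\log\|\Phi(T_k,0)\|\le S_{\cP}(T_k)-2^{-j-1}\kappa_jT_k+O(1).
\end{equation*}
The function $\log\|\Phi(t,0)\|$ is Lipschitz and $T_{k+1}/T_k\to1$, so $\blambda(\bA_u)$ can be computed along the times $T_k$. By Lemma~\ref{lem2.2}(2), $\blambda(\bA_u)\le\bchi(\bA_u)-2^{-j-1}\kappa_j$.
\end{proof}

For completeness we verify the standard fact that controllability holds on a nonempty open set, already for two subsystems.

\begin{Example}\label{ex5.2}
Let $S$ be a real traceless $d\times d$ matrix with distinct eigenvalues in $\mathrm i\mathbb Z$. We first find a real $g$ such that $S$ and $gSg^{-1}$ generate the Lie algebra $\mathfrak{sl}_d$. Over $\mathbb C$, diagonalize $S$ with the imaginary parts of its eigenvalues in increasing order. Let $Y$ be a generic tridiagonal matrix with zero diagonal. The Lie algebra generated by $S$ and $Y$ contains the upper and lower parts of $Y$, because $\operatorname{ad}S$ has disjoint spectra on strictly upper and strictly lower triangular matrices. The bracket of these parts is a generic traceless diagonal matrix, whose adjoint action separates their entries. So this Lie algebra is $\mathfrak{sl}_d(\mathbb C)$. Writing $Y=[X,S]$, we see that $g=e^{tX}$ works for small $t\ne0$. The condition on $g$ is Zariski open, so some real $g$ also works in the original basis.

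Put $A_1=I+S$ and $A_2=-I+gSg^{-1}$. Since $e^{2\pi A_1}e^{2\pi A_2}=I$, the matrices of words form a group. As $A_1$ and $A_2$ generate $\mathfrak{gl}_d(\R)$, this group is $\GLp$. Thus every tuple containing $A_1$ and $A_2$ is controllable. To see that controllability is an open condition, take a regular word with matrix $I$. For nearby tuples, varying its dwell times still covers a neighborhood of $I$, and such a neighborhood generates $\GLp$ as a semigroup.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec6}

The criteria of \cite{DHX10,DHX11} replace the Lyapunov exponent by a Liao-type exponent. For a fixed switching law, the results above show when this replacement is needed.
\begin{enumerate}
\item[(1)] In the plane it is needed only for a meagre null set of constant subsystems. Even for time-dependent subsystems, stability under all small constant linear perturbations implies stability under all small time-varying nonlinear perturbations of linear growth.
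\item[(2)] In dimension $d\ge3$ it can be needed on open sets of subsystems. No genericity assumption on the vector fields, even combined with upper and lower bounds on the dwell times, justifies the first approximation for all laws.
\end{enumerate}

Persistence in Theorem~\ref{thm4.2} refers to time-invariant changes of the subsystems that keep the equilibrium, with the law held fixed. It cannot be extended to arbitrary small time-dependent linear perturbations, by Millionshchikov's theorem \cite{Mil} and Lemma~\ref{lem2.2}(3). We make no claim about errors in the switching times.

The construction also uses infinitely many different dwell times, which depend analytically on the number of the cycle. We do not know whether a persistent Perron effect can occur for $d\ge3$ when all switching times are integer multiples of one sampling period.

\end{document}
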